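# One Potential Suffices: A Short Proof of a Corrected Coverage Bound for Online Group-wise Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the group-wise coverage guarantee that Lyu and Cheung (2026) state for Normalized-GCACI. As printed, their theorem is false: an explicit stream with three groups violates it. We prove a corrected theorem under the same hypotheses, with the same two rates $O(\sqrt T/|\mathcal T(i)|)$ and $O(1/|\mathcal T(i)|)$. The factor $2^{m-1}$ for $m$ groups becomes $m^{(m+3)/2}$, and we show that growth of order $m^{(1/2+o(1))m}$ is unavoidable for every fixed learning rate and coverage level. The upper bound comes from one explicit potential that never increases. Its proof uses no induction on the number of groups and no outside result beyond elementary linear algebra.

## 1. Introduction

An online conformal predictor outputs a set of labels in each round and tries to include the true label in a $1-\delta$ fraction of the rounds. In the group-wise problem, this frequency must be attained within each of $m$ overlapping groups. For a rare group, it matters whether the error bound depends on the whole horizon $T$ or only on the set $\mathcal T(i)$ of rounds in which group $i$ appears.

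Lyu and Cheung (2026, Theorem 3.1) state that their algorithm Normalized-GCACI, with learning rate $\eta$, has coverage error on group $i$ at most

$$
\frac{1}{\eta\,|\mathcal T(i)|}\min\left\{\sqrt{T\eta m},\ 2^{m-1}(1+\eta)\right\}. \tag{1}
$$

The second term is their main contribution, since it is free of $T$.

**Bound (1) is false, so it cannot be proved at its printed strength.** The first term lacks a factor depending on $\eta$, a minor slip that their appendix absorbs in $O(\cdot)$ notation. The second term has the wrong order of growth in $m$. The horizon-free rate is nevertheless true, and this paper gives a short proof of it.

### 1.1. Main Contributions

**A Short Proof.** Theorem 3.1 establishes both rates for arbitrary groups, streams and learning rates. The only step that is not routine is Lemma 3.2. It considers a maximum over sets of update directions, and compares a maximizing set with just two others.

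**Necessity of the Correction.** Section 4 refutes (1) by an example that can be checked by hand. It also shows that no factor $C^m$ can replace $2^{m-1}$, and that the leading exponent $m/2$ in our bound is optimal.

The complete proof of Theorem 3.1 is Appendix B. It does not depend on Section 4 or Appendix C.

### 1.2. Related Works

Gibbs and Candès (2021) treat one group by expressing the coverage error through the last iterate and bounding that iterate. Ramalingam et al. (2025) extend this reduction to many groups with the algorithm GCACI, and bound its iterates by $O(\sqrt T)$; see also Angelopoulos et al. (2025). We reuse both arguments, as do Lyu and Cheung. Ramalingam et al. also conjecture that for binary groups the iterates grow much more slowly, and are perhaps bounded independently of $T$. Lyu and Cheung argue for such a bound, after normalization, by induction on $m$. Their exponential dependence on $m$ has since been quoted by Bharti et al. (2026).

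Boundedness of this kind is classical outside conformal prediction. The perceptron cycling theorem (Block & Levin, 1970) gives it for non-outward steps drawn from a finite set, and Gelfand et al. (2010) use that theorem to obtain $O(1/T)$ rates for herding. The closest antecedent of our argument is Amaldi and Hauser (2005), who obtain explicit bounds from intersections of Euclidean cylinders. For their method we rely on the account in Harks (2026, Section 2). More recently, Czerwiński et al. (2026) construct absorbing sets for greedy vector balancing, and Harks (2026) constructs invariant polytopes for approximate greedy dynamics.

The sublevel sets of our potential are also intersections of cylinders. We claim neither that geometry nor the general boundedness phenomenon as new. Our contribution is a closed-form choice of weights, cardinality divided by volume. This choice reduces the verification to a few lines and directly gives the optimal leading exponent for binary groups.

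**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm. For a linearly independent set $B$, let $\operatorname{vol}(B)$ be the square root of its Gram determinant, with $\operatorname{vol}(\emptyset)=1$ and $\operatorname{span}\emptyset=\{0\}$. Adjoining a vector outside $\operatorname{span}B$ multiplies the volume by the distance of that vector from $\operatorname{span}B$. In particular, $\operatorname{vol}(B)\le1$ when $B$ consists of unit vectors.

## 2. Model

Fix $\delta\in(0,1)$ and groups $G(1),\dots,G(m)\subseteq\mathcal X$, with $G(1)=\mathcal X$. Round $t\in[T]$ has three stages:

1. The adversary presents a context $X_t$. Its membership vector $g_t\in\{0,1\}^m$ has entries $g_t(i)=\mathbf 1\{X_t\in G(i)\}$.
2. The learner announces a threshold $q_t$.
3. The adversary discloses the score $S_t\in[0,1]$ of the true label.

The prediction set consists of the labels with score at most $q_t$. The round is therefore *covered* if $q_t\ge S_t$, and *missed* otherwise. When $\mathcal T(i)=\{t\in[T]:g_t(i)=1\}$ is nonempty, define

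$$
\operatorname{Err}(i)=\left|\frac1{|\mathcal T(i)|}\sum_{t\in\mathcal T(i)}\mathbf 1\{q_t\ge S_t\}-(1-\delta)\right|.
$$

Let $k$ be an upper bound on the number of groups containing any one context. One may always take $k=m$.

## 3. Algorithm: Normalized-GCACI

We analyze the algorithm of Lyu and Cheung without modification.

> **Algorithm 1** Normalized-GCACI
>
> Given $\eta>0$, start from $\theta_1=0\in\mathbb R^m$. In round $t$, play $q_t=\langle\theta_t,g_t\rangle/\|g_t\|_1$, observe $S_t$, and set
> $$\theta_{t+1}=\theta_t-\eta\big(\mathbf 1\{q_t\ge S_t\}-(1-\delta)\big)\,g_t .$$

**Theorem 3.1.** *For every stream and every group $i$ with $\mathcal T(i)\neq\emptyset$, Algorithm 1 satisfies*

$$
\operatorname{Err}(i)\le\frac{1}{\eta\,|\mathcal T(i)|}\min\left\{\sqrt{T\eta k(2+\eta)},\ \ m\,k^{(m+1)/2}(1+\eta)\right\}.
$$

The proof is in Appendix B. With $k=m$, the first term is that of (1) multiplied by $\sqrt{2+\eta}$. This is essentially what the calculation in Lyu and Cheung's appendix yields.

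With $k=m$, the second term is $m^{(m+3)/2}(1+\eta)$. It has the dependence on $\eta$ claimed in (1) and is independent of $T$ and $\delta$. For $m=1$ it is the single-group bound $1+\eta$.

The obstacle to this second bound is that $\|\theta_t\|$ can increase, however large it already is, on a step almost orthogonal to $\theta_t$. The next lemma supplies a function that dominates $\|\theta_t\|^2$ and cannot increase.

**Lemma 3.2.** *Let $D\subset\mathbb R^m$ be a finite set of unit vectors, and let $c>0$. With $B$ ranging over the linearly independent subsets of $D$, including $\emptyset$, define*

$$
r_B=\frac{c\,|B|}{\operatorname{vol}(B)},\qquad
\Phi(x)=\max_B\left\{\operatorname{dist}(x,\operatorname{span}B)^2+r_B^2\right\}.
$$

*If $y=x+\lambda d$ with $\lambda\ge0$, $d\in D$ and $\langle y,d\rangle<c$, then $\Phi(y)\le\Phi(x)$.*

The lemma is proved in Appendix B.1. The weights are chosen so that, if an allowed step ends while moving away from $\operatorname{span}B$, then either $\emptyset$ or $B\cup\{d\}$ has a larger value than $B$ at the new point. A set that attains the maximum there cannot have gained from the step.

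## 4. Counterexamples: The Necessity of the Correction

### 4.1. Results: Explicit Violations of (1)

**The second term.** Take $m=3$, $\delta=1/2$, $\eta=1/50$ and $T=2000$. A miss adds $g_t/100$ to $\theta$, and a covered round subtracts $g_t/100$.

The stream begins with 190 copies of the following ten-round block. Block $j\in\{0,\dots,189\}$ starts at $100\,\theta=(2j,-j,-j)$.

| Rounds | $g_t$ | $S_t$ | Values of $100\langle\theta_t,g_t\rangle$ | Outcome | $100\,\theta$ afterwards |
|---|---|---|---|---|---|
| 3 | $(1,1,0)$ | 1 | $j,\ j+2,\ j+4$ | missed | $(2j+3,\ 3-j,\ -j)$ |
| 3 | $(1,0,1)$ | 1 | $j+3,\ j+5,\ j+7$ | missed | $(2j+6,\ 3-j,\ 3-j)$ |
| 4 | $(1,1,1)$ | 0 | $12,\ 9,\ 6,\ 3$ | covered | $(2j+2,\ -j-1,\ -j-1)$ |

The first six rounds are missed because $q_t\le(j+7)/200<1$. The stream ends with 100 rounds having $g_t=(1,1,1)$ and $S_t=1$. Their thresholds are $0,0.01,\dots,0.99$, so all of them are missed.

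Group 1 contains all 2000 rounds, and 760 of them are covered. Hence

$$
\operatorname{Err}(1)=0.12>0.102=\frac{2^{2}(1+\eta)}{\eta\cdot2000}.
$$

The last iterate is $(4.8,-0.9,-0.9)$. This also contradicts Lemma 3.2 of Lyu and Cheung, which would bound each coordinate by $4.08$. Their induction builds a candidate extremal trajectory from runs on fewer groups, but does not bound all trajectories. A subset of the coordinates need not evolve as a smaller run, because the other coordinates enter its thresholds.

**The first term.** Take $m=1$, $\eta=1$, $\delta=0.1$, $T=2$ and $S_1=S_2=1$. The thresholds are $0$ and $0.9$, so $\operatorname{Err}(1)=0.9$. Bound (1) would give $\sqrt2/2$.

### 4.2. Discussions: The True Dependence on the Number of Groups

The failure is not confined to small learning rates. Let $\chi(n)$ be the largest absolute value of an entry of $A^{-1}$, over all invertible $A\in\{0,1\}^{n\times n}$. Alon and Vũ (1997), extending a construction of Håstad (1994), prove that $\chi(n)=n^{(1/2+o(1))n}$.

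**Proposition 4.1.** *For every $m\ge2$, $\eta>0$ and $\delta\in(0,1)$, there is an instance with $m$ groups on which Algorithm 1 has, for some group $i$,*

$$
\operatorname{Err}(i)\ge\frac{\chi(m-1)}{\eta\,|\mathcal T(i)|}.
$$

Combined with Theorem 3.1, this shows that for fixed $\eta$ and $\delta$ the supremum of $\eta\,|\mathcal T(i)|\operatorname{Err}(i)$ over all instances with $m$ groups is $m^{(1/2+o(1))m}$.

The printed constants do survive in some ranges.

**Proposition 4.2.** *The first term of (1) is a valid bound if $\eta\le1$ and $m\ge21$. The second term is a valid bound if $m\le2$, or if $k\le3$ and $m\ge33$.*

Both propositions are proved in Appendix C.

## A. Concluding Remarks

Normalized-GCACI attains the rate $O(1/|\mathcal T(i)|)$, with a worst-case constant of order $m^{(1/2+o(1))m}$.

The normalization is not the source of this rate. The proof below uses the threshold rule only through (2). If $q_t=\langle\theta_t,g_t\rangle$, a miss implies $\langle\theta_t,g_t\rangle<1$ and a covered round implies $\langle\theta_t,g_t\rangle\ge0$, so (2) still holds. Theorem 3.1 therefore applies to the original GCACI as well. This confirms the horizon-free form of the conjecture of Ramalingam et al. (2025) for binary groups.

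## B. Proof for Theorem 3.1

Summing the updates of coordinate $i$ gives

$$
\operatorname{Err}(i)=\frac{|\theta_{T+1}(i)|}{\eta\,|\mathcal T(i)|},
$$

so it suffices to bound $\|\theta_{T+1}\|$.

Put $d_t=g_t/\|g_t\|$ on a miss and $d_t=-g_t/\|g_t\|$ on a covered round. Since $\|g_t\|_1=\|g_t\|^2\le k$, we have $\langle\theta_t,d_t\rangle=\pm q_t\|g_t\|$, with the corresponding sign. A miss implies $q_t<1$, and a covered round implies $q_t\ge0$. In both cases,

$$
\theta_{t+1}=\theta_t+\lambda_td_t,\qquad 0\le\lambda_t\le\eta\sqrt k,\qquad\langle\theta_t,d_t\rangle<\sqrt k. \tag{2}
$$

**First term.** By (2),

$$
\|\theta_{t+1}\|^2-\|\theta_t\|^2=2\lambda_t\langle\theta_t,d_t\rangle+\lambda_t^2\le\eta k(2+\eta).
$$

Summing over $t$ gives $\|\theta_{T+1}\|^2\le T\eta k(2+\eta)$.

**Second term.** Let $D=\{d_1,\dots,d_T\}$ and $c=(1+\eta)\sqrt k$. By (2), $\langle\theta_{t+1},d_t\rangle<c$, so Lemma 3.2 applies to every step. Using $B=\emptyset$ for the first inequality,

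$$
\|\theta_{T+1}\|^2\le\Phi(\theta_{T+1})\le\Phi(0)=\max_B r_B^2 .
$$

Linearly independent integer vectors have volume at least 1, because their Gram determinant is a positive integer. Each element of $D$ is an integer vector divided by a length of at most $\sqrt k$. Hence $\operatorname{vol}(B)\ge k^{-m/2}$, and

$$
r_B\le c\,m\,k^{m/2}=m\,k^{(m+1)/2}(1+\eta).\qquad\blacksquare
$$

### B.1. Proof for Lemma 3.2

Let $B$ attain the maximum in $\Phi(y)$. Let $P$ be the orthogonal projection onto $\operatorname{span}B$, and set

$$
Q=I-P,\qquad a=\langle Qy,Qd\rangle,\qquad p=\|Pd\|,\qquad h=\|Qd\|.
$$

Then $p^2+h^2=1$. If $a\le0$, we have

$$
\|Qx\|^2=\|Qy\|^2-2\lambda a+\lambda^2h^2\ge\|Qy\|^2,
$$

so $\Phi(x)\ge\|Qx\|^2+r_B^2\ge\Phi(y)$, as required.

Suppose instead that $a>0$. Then $h>0$, so $B'=B\cup\{d\}$ is linearly independent, with $\operatorname{vol}(B')=h\operatorname{vol}(B)$. Therefore

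$$
h\,r_{B'}=r_B+\frac{c}{\operatorname{vol}(B)}\ge r_B+c .
$$

Now compare the maximizer $B$ with two other sets.

- **With $\emptyset$.** We get $\|y\|^2\le\|Qy\|^2+r_B^2$, that is, $\|Py\|\le r_B$.
- **With $B'$.** The span gains the orthogonal unit vector $Qd/h$, which lowers the squared distance from $y$ by $a^2/h^2$. Hence $a^2/h^2\ge r_{B'}^2-r_B^2$.

The second comparison gives

$$
a^2\ge(r_B+c)^2-h^2r_B^2=c^2+2c\,r_B+p^2r_B^2\ge(c+p\,r_B)^2 .
$$

As $a>0$, the first comparison and the Cauchy–Schwarz inequality now give

$$
\langle y,d\rangle=a+\langle Py,Pd\rangle\ge(c+p\,r_B)-p\,r_B=c .
$$

This contradicts the hypothesis. $\blacksquare$

## C. Details for Section 4

### C.1. Proof for Proposition 4.1

Let $A_0$ attain $\chi(m-1)$, and put

$$
A=\begin{pmatrix}1&0\\ \mathbf 1&A_0\end{pmatrix}.
$$

Use the rows $a_1,\dots,a_m$ of $A$ as the membership vectors of $m$ contexts. All of these contexts belong to group 1.

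The lower right block of $A^{-1}$ is $A_0^{-1}$. We can therefore choose an index $i$ and a sign $\sigma$ so that the numbers $w_j=\sigma(A^{-1})_{ij}$ satisfy $\max_jw_j\ge\chi(m-1)$. For every $\theta$,

$$
\sigma\,\theta(i)=\sum_{j=1}^m w_j\langle\theta,a_j\rangle. \tag{3}
$$

Give context $j$ score 1 if $w_j>0$, and score 0 otherwise. In each round, present either a context of score 1 whose current threshold is below 1, or a context of score 0 whose current threshold is nonnegative. Stop when neither exists.

This process stops, by the usual perceptron progress argument (Novikoff, 1962). Since $A$ is invertible, some $z$ has $\langle z,a_j\rangle=1$ when $w_j>0$ and $\langle z,a_j\rangle=-1$ otherwise. Each round increases $\langle z,\theta_t\rangle$ by at least $\eta\min\{\delta,1-\delta\}$, whereas Appendix B shows that $\theta_t$ stays bounded.

Let $T$ be the number of rounds played. By the stopping rule, $\langle\theta_{T+1},a_j\rangle\ge1$ when $w_j>0$, and $\langle\theta_{T+1},a_j\rangle<0$ otherwise. Every term in (3) is then nonnegative, and one is at least $\chi(m-1)$. Thus $|\theta_{T+1}(i)|\ge\chi(m-1)$. In particular $\mathcal T(i)\ne\emptyset$, and the first identity of Appendix B finishes the proof. $\blacksquare$

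### C.2. Proof for Proposition 4.2

**First term, for $\eta\le1$ and $m\ge21$.** Let $N=T\eta m$. If $\eta T\le m$, then $|\theta_{T+1}(i)|\le\eta T\le\sqrt N$. So assume $\eta T>m$, which gives $N>m^2$.

Put $\mu=1-\delta+\eta(\tfrac12-\delta)$, so that $|\mu|\le\frac32$. A step $\alpha g_t$ changes $\|\theta-\mu\mathbf 1\|^2$ by $\|g_t\|_1\,\alpha(2q_t-2\mu+\alpha)$. Either $\alpha=\eta(1-\delta)$ and $q_t<1$, or $\alpha=-\eta\delta$ and $q_t\ge0$. In both cases the change is at most $m\eta\delta(1-\delta)(2+\eta)\le\frac34m\eta$. Hence

$$
\frac{|\theta_{T+1}(i)|}{\sqrt N}\le\frac{|\mu|+\sqrt{m\mu^2+3N/4}}{\sqrt N}\le\frac3{2m}+\sqrt{\frac9{4m}+\frac34}\le\frac1{14}+\sqrt{\frac67}<1 .
$$

**Second term, for $m\le2$.** The case $m=1$ is in Theorem 3.1. For $m=2$, write $\theta=(x,y)$, $u=\eta(1-\delta)$ and $v=\eta\delta$. The conditions

$$
|x-y|\le2+2\eta,\qquad x,y\in[-1-\eta-v,\ 2+\eta+u]
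$$

hold initially and imply $|x|,|y|\le2(1+\eta)$. We check that each round preserves them.

- If $g_t=(1,1)$, then $x-y$ is unchanged, so each coordinate stays within $1+\eta$ of their mean. That mean is below $1+u$ after a miss, and at least $-v$ after a covered round.
- If $g_t=(1,0)$, then only $x$ moves. After a miss, $x<1+u$, so $x-y\le2+2\eta$. After a covered round, $x\ge-v$, so $y-x\le2+2\eta$.

In each case the remaining inequalities are preserved by the direction of the step.

**Second term, for $k\le3$ and $m\ge33$.** By Theorem 3.1, it suffices to show $m\,3^{(m+1)/2}\le2^{m-1}$. This holds at $m=33$, since $33\cdot3^{17}<2^{32}$. Each further increment of $m$ multiplies the left side by at most $\frac{34}{33}\sqrt3<2$. $\blacksquare$
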